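\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ul}[1]{\underline{#1}}

\title{Callable convertible bonds under liquidity constraints\\
and general priorities: a cube-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how fast the value of a zero-sum Dynkin game with Poisson
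stopping opportunities approaches the unconstrained value as the Poisson rate
$\lambda$ grows. For sufficiently discounted Lipschitz payoffs of a diffusion,
the error is $O(\lambda^{-1/2})$ when the payoff for simultaneous stopping lies
between the other two payoffs, as it does under the hybrid priorities of
Hobson, Liang and Wang. We show that convergence survives, in randomised
strategies, when this payoff is only within a bounded distance of that
interval. The rate, however, drops to $\lambda^{-1/3}$, and this exponent is
sharp. Near a regular crossing point of the payoffs, in any dimension, we
identify the error through the equation $w''=w^+(w-y)$. For the callable
convertible bond with a moderate surrender price and drift below the interest
rate, every non-zero payment attached to simultaneous call and conversion gives
an error of exact order $\lambda^{-1/3}$, and we find the constant. Finally,
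for a bond on a stock without dividends, with priority and a positive payment
for the bondholder, no signal process independent of the stock achieves a
better exponent.
\end{abstract}

\section{Introduction}

A callable convertible bond can be terminated from either side: the bondholder
may exchange it for stock, and the firm may buy it back at the surrender price.
The contract must also say what happens if both act at once. When the parties
can act only at common signal times, a tie is a real possibility and this
clause affects the price. We ask how quickly the effect disappears as the
signals become frequent.

The bond is a zero-sum Dynkin game. A \textsc{sup} player chooses a stopping
time $\tau$, an \textsc{inf} player chooses a stopping time $\sigma$, and the
second pays the first $L_\tau$ if $\tau<\sigma$, $U_\sigma$ if $\sigma<\tau$,
and $M_\tau$ if $\tau=\sigma$. The classical theory, for which see Lepeltier
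and Maingueneau \cite{LM}, assumes the order condition $L\le M\le U$. This
fails for the bond, because the conversion value crosses the surrender price.
Much of the theory remains valid under the \emph{generalised order condition}
$L\wedge U\le M\le L\vee U$; see Merkulov \cite[Chapter 5]{Mer} and Guo
\cite{Guo}. Beyond that condition the players may have to randomise. The
existence of a value in randomised strategies was studied by Rosenberg et al
\cite{RSV}, Touzi and Vieille \cite{TV} and Laraki and Solan \cite{LS}. For
one-dimensional diffusions, Christensen and Lindensj\"o \cite{CL} construct
Markovian $\epsilon$-equilibria and identify the value with that of an ordered
game.

Stopping at the event times of a Poisson process was introduced by Dupuis and
Wang \cite{DW}, and extended to Dynkin games by Liang and Sun \cite{LiS}; see
also \cite{HLW2}. Our starting point is the paper of Hobson, Liang and Wang
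\cite{HLW}. They solve the bond problem with Poisson signals of rate $\lambda$
when $M$ is a fixed convex combination of $L$ and $U$, and prove that its value
$v^\lambda$ converges to the unconstrained value $v$
\cite[Proposition 7.8]{HLW}. They also give a parity result
\cite[Theorem 2.13]{HLW}, which describes changes of $M$ that leave the value
unaltered. These results raise two questions. How far can the rule for ties be
relaxed without losing convergence? And if $M$ is changed in a way which does
not affect $v$, how large can the effect on $v^\lambda$ be?

Our first result, Theorem \ref{thm:upper}, is an error bound for continuous
payoffs, an arbitrary filtration and an arbitrary signal process. It allows $M$
to lie at distance up to $\bar\delta$ from the interval between $L$ and $U$.
For sufficiently discounted Lipschitz payoffs of a diffusion, with Poisson
signals, it gives
\[
 |v^\lambda(x)-v(x)|\le C(1+|x|)\big(\lambda^{-1/2}+(\bar\delta/\lambda)^{1/3}\big).
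\]
The second term has a simple origin. A player who wishes to avoid a tie can
choose at random among the next $n$ signals. Ties then cost at most
$\bar\delta/n$ and the delay costs about $\sqrt{n/\lambda}$, and the two costs
balance at $(\bar\delta/\lambda)^{1/3}$.

Our main results show that no strategy avoids this loss. Where $L$ and $U$
cross, the generalised order condition forces $M$ to take their common value.
If it does not, then under the regularity conditions of Definition
\ref{def:regular} a boundary layer of width $\lambda^{-1/3}$ forms. Its profile
solves $w''=w^+(w-y)$, whatever the diffusion and its dimension (Theorem
\ref{thm:local}). If neither player stops before the crossing in the
unconstrained game, and the value meets neither payoff tangentially there, we
also obtain the limit of $\lambda^{1/3}(v^\lambda-v)$ away from the layer
(Theorem \ref{thm:global}). We apply this to the bond of \cite{HLW} with drift
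below the interest rate and a moderate surrender price. Adding any constant
$\delta\ne0$ to the payoff for a tie leaves $v$ unchanged below the surrender
price, but moves $v^\lambda$ by an amount of exact order
$(|\delta|/\lambda)^{1/3}$ (Theorem \ref{thm:bond}). Nor is the Poisson process
responsible. For a stock without dividends, with priority for the bondholder
and $\delta>0$, every signal process which is independent of the stock and has
on average at most $n$ signals in $[0,2]$ gives an error of at least
$cn^{-1/3}$ (Theorem \ref{thm:clock}).

The earlier results on rates known to us concern one player or ordered payoffs.
In those settings the Poisson constraint amounts to a piecewise linear
penalisation of an obstacle problem. Howison et al \cite{HRW} find the rates
$\lambda^{-1}$ and $\lambda^{-1/2}$ for American options, according to the kinks
of the payoff, and describe the associated boundary layers. Lee and Park
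\cite{LP} obtain the rate $\lambda^{-1}$ for two separated obstacles under
structural assumptions. Lange and Ralph \cite{LR} characterise the limit
$\lambda\to\infty$ for very general one-player problems, and Kifer \cite{Kif}
bounds the error of binomial approximations to ordered games. The works on
unordered payoffs cited above deal with existence and characterisation, and we
know of no previous rate outside the generalised order condition. The new
exponent appears because \emph{both} players randomise in the layer, which makes
the penalty quadratic.

Several ingredients are borrowed. Hiding a stopping time by a short random
delay is the device of \cite{LS,TV}. The ordered game of Section
\ref{sec:general} appears in \cite{CL} and, under the generalised order
condition, in \cite{Guo,Mer}. The recursion of Section \ref{sec:markov} is that
of Shapley \cite{Sha} and \cite{RSV}. An endpoint case of our layer equation is
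known from combustion theory (Holmes \cite{Hol}) and from reaction fronts
(G\'alfi and R\'acz \cite{GR}), where a quadratic term also leads to cube-root
scaling.

The paper is organised as follows. Section \ref{sec:general} proves the general
upper bound. Section \ref{sec:markov} sets up the Markovian game, and Section
\ref{sec:layer} solves the layer equation. Section \ref{sec:asymp} contains the
asymptotic results, which are applied to the bond in Section \ref{sec:bond}.
Section \ref{sec:clock} treats other signal processes. Routine proofs are in
the appendix.

\section{Dynkin games without the generalised order condition}\label{sec:general}

Let $(\Omega,\mathcal F,\mathbb G=\{\mathcal G_t\}_{t\ge0},\Prob)$ satisfy the
usual conditions. Let $L,M,U$ be continuous adapted processes, bounded below by
a common integrable random variable. If nobody stops, the payoff is an
integrable $\mathcal G_\infty$-measurable variable $M_\infty$. Every payoff
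process is given this value at time $\infty$. The payoff of the game is
\[
 R(\tau,\sigma)=L_\tau\1_{\{\tau<\sigma\}}+U_\sigma\1_{\{\sigma<\tau\}}
 +M_\tau\1_{\{\tau=\sigma\}}.
\]

A \emph{signal process} is a sequence of finite stopping times
$0<T_1<T_2<\cdots$ with $T_k\uparrow\infty$. A pure strategy is a stopping time
with values in $\{T_1,T_2,\dots\}\cup\{\infty\}$. A randomised strategy selects
a pure strategy, jointly measurably, by means of a private random variable
which is independent of $\mathcal G_\infty$ and of the opponent's variable. Put
\[
 \ul v=\sup_\tau\inf_\sigma\E[R(\tau,\sigma)],\qquad
 \ol v=\inf_\sigma\sup_\tau\E[R(\tau,\sigma)],
\]
where $\tau$ and $\sigma$ range over randomised strategies. By Fubini's theorem
the inner optimisation may be restricted to pure strategies.

Let $\tilde M$ be the point of $[L\wedge U,L\vee U]$ nearest to $M$, and set
$\tilde L=L\wedge\tilde M$ and $\tilde U=U\vee\tilde M$. Thus
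\[
 (\tilde L,\tilde U)=(L,U)\ \text{ on }\{L\le U\},\qquad
 \tilde L=\tilde U=\tilde M\ \text{ on }\{L\ge U\}.
\]
In the \emph{ordered game} the players may use all $\mathbb G$-stopping times,
and the expected payoff is
\[
 \tilde J(\tau,\sigma)=\E\big[\tilde L_\tau\1_{\{\tau\le\sigma\}}
 +\tilde U_\sigma\1_{\{\sigma<\tau\}}\big].
\]
By \cite{LM}, a game with bounded, right-continuous, ordered payoffs which
vanish at infinity has a value. By truncation, boundedness may be replaced by
integrability of the suprema.

\begin{assumption}
The ordered game has a finite value $v$, and $|M-\tilde M|\le\bar\delta$ for a
constant $\bar\delta\ge0$.
\end{assumption}

The generalised order condition is the case $\bar\delta=0$. Let
$\gamma=\inf\{t\ge0:L_t\ge U_t\}$. For a stopping time $\rho$, let $\rho^{(j)}$
be the $j$th signal strictly after $\rho$, and define
\[
 O_n(\rho)=\1_{\{\rho<\infty\}}\max_{Z\in\{L,M,U\}}\
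 \sup_{\rho\le t\le\rho^{(n)}}|Z_t-Z_\rho|,\qquad
 \omega_n=\sup_{\rho\le\gamma}\E[O_n(\rho)].
\]

\begin{theorem}\label{thm:upper}
For every signal process and every integer $n\ge1$,
\[
 v-\omega_n-\frac{\bar\delta}{n}\ \le\ \ul v\ \le\ \ol v\ \le\
 v+\omega_n+\frac{\bar\delta}{n}.
\]
\end{theorem}

\begin{proof}
Fix $\eta>0$ and choose $\tau$ with $\inf_\sigma\tilde J(\tau,\sigma)\ge v-\eta$.
Since $\tilde L_\gamma=\tilde U_\gamma$, we have
$\tilde J(\tau\wedge\gamma,\sigma)=\tilde J(\tau,\sigma\wedge\gamma)$, so we may
assume that $\tau\le\gamma$. Let $I$ be a private variable, uniform on
$\{1,\dots,n\}$. Set $\tau'=\infty$ on $\{\tau=\infty\}$, and otherwise
\[
 \tau'=\tau^{(1)}\ \text{ if }M_\tau\ge L_\tau\wedge U_\tau,\qquad
 \tau'=\tau^{(I)}\ \text{ if }M_\tau<L_\tau\wedge U_\tau .
\]
We claim that for every pure strategy $\sigma$,
\begin{equation}\label{eq:pathwise}
 R(\tau',\sigma)\ge\tilde L_\tau\1_{\{\tau\le\sigma\}}
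 +\tilde U_\sigma\1_{\{\sigma<\tau\}}
 -O_n(\tau)-\bar\delta\,\1_{\{\sigma=\tau^{(I)}<\infty\}}.
\end{equation}
This is clear if $\tau=\sigma=\infty$. If $\sigma\le\tau$ and $\sigma<\infty$,
then $0<\sigma\le\gamma$, so $L_\sigma\le U_\sigma$ by continuity. The payoff is
then $U_\sigma=\tilde U_\sigma\ge\tilde L_\sigma$, and \eqref{eq:pathwise} holds.

Now let $\tau<\sigma$, so that $\sigma\ge\tau^{(1)}$. If
$M_\tau\ge L_\tau\wedge U_\tau$, then $M_\tau\ge\tilde M_\tau$. The payoff is
the value of $L$ or $M$ at time $\tau^{(1)}$, which is at least
$L_\tau\wedge M_\tau-O_n(\tau)\ge\tilde L_\tau-O_n(\tau)$. If instead
$M_\tau<L_\tau\wedge U_\tau$, then
$\tilde L_\tau=\tilde M_\tau=L_\tau\wedge U_\tau$, and the game ends in
$[\tau,\tau^{(n)}]$. The payoff is at least $\tilde L_\tau-O_n(\tau)$ if there
is no tie, and at least $\tilde L_\tau-\bar\delta-O_n(\tau)$ if there is one.
This proves \eqref{eq:pathwise}.

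Given $\mathcal G_\infty$, the event $\{\sigma=\tau^{(I)}<\infty\}$ has
probability at most $1/n$. Taking expectations in \eqref{eq:pathwise} and
letting $\eta\downarrow0$ gives the bound for $\ul v$.

For the other bound, note that $\sup_\tau\tilde J(\tau,\sigma)$ does not change
if a tie pays $\tilde U$ in place of $\tilde L$, because the \textsc{sup} player
can replace $\tau$ by $\infty$ on $\{\tau\ge\sigma\}$. We can therefore repeat
the pathwise argument with the players exchanged and with $(L,M,U)$ replaced by
$(-U,-M,-L)$.
\end{proof}

\begin{remark}
Suppose that $|L|,|M|,|U|$ have integrable suprema and that there is no
constraint. The same proof applies with $\tau'=\tau$ in the first case and with
$\tau'$ uniform on $[\tau,\tau+h]$ in the second. Letting $h\downarrow0$
recovers the fact that $v$ is the value, in randomised strategies, of the
unconstrained game with payoff $R$; compare \cite{CL,LS}.
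\end{remark}

\section{The Markovian game: problem specification and auxiliary results}
\label{sec:markov}

\subsection{Specification of the game}

Let $W$ be a $\mathbb G$-Brownian motion, and let the signals be the event
times of an independent $\mathbb G$-Poisson process of rate $\lambda\ge1$. We
take $\mathbb G$ large enough to carry such a process for every $\lambda$, so
that the ordered game does not depend on $\lambda$. Let $X=X^x$ solve
\[
 dX_t=b(X_t)\,dt+\Sigma(X_t)\,dW_t,\qquad X_0=x\in\R^d .
\]
The payoffs are $L_t=e^{-rt}l(X_t)$, $M_t=e^{-rt}m(X_t)$, $U_t=e^{-rt}u(X_t)$
and $M_\infty=0$. The following is in force in Sections
\ref{sec:markov}--\ref{sec:asymp}.

\begin{assumption}\label{ass:markov}
The functions $b,\Sigma,l,m,u$ are Lipschitz, and the distance from $m$ to
$[l\wedge u,l\vee u]$ is at most $\bar\delta$. For some $r'\in(0,r)$ and some
$C$, the variable $\Gamma=\sup_{t\ge0}e^{-r't}(1+|X_t|)$ satisfies
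$\E^x[\Gamma]\le C(1+|x|)$ for all $x$.
\end{assumption}

The last condition holds whenever $r$ is sufficiently large. For a geometric
Brownian motion it holds when the drift is less than $r$. It ensures that the
ordered game has a value $v(x)$. Constants denoted by $C$ do not depend on
$\lambda$ and may change from line to line. We write
\[
 D=l-u,\qquad a=\tfrac12|\Sigma^\top\nabla D|^2,\qquad
 \mathcal Lf=\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2f)
 +b\cdot\nabla f-rf ,
\]
where $a$ is used only at points near which $D$ is smooth. Either player may
stop at once in the ordered game. Hence $l\le v\le u$ on $\{D<0\}$, while on
$\{D\ge0\}$ the value $v$ is the point of $[u,l]$ nearest to $m$.

\subsection{Some auxiliary results}

At a signal each player decides whether to stop or to continue. If continuing
is worth $z$, they face the matrix game
\[
 \begin{pmatrix}m(x)&l(x)\\u(x)&z\end{pmatrix},
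\]
in which the \textsc{sup} player chooses the row, and the first row and column
stand for stopping. Let $\Phi(x,z)$ be its value in mixed actions.

\begin{lemma}\label{lem:matrix}
Fix $x$, and write $l,m,u$ for $l(x),m(x),u(x)$.
\begin{enumerate}
\item[(1)] The function $\Phi(x,\cdot)$ is nondecreasing, $1$-Lipschitz and
bounded in absolute value by $\max\{|l|,|m|,|u|\}$. If $l\le z\le u$, then
$\Phi(x,z)=z$.
\item[(2)] If $m>l\vee u$ and $z\ge l$, then
$\displaystyle\Phi(x,z)=z-\frac{(z-l)(z-u)^+}{m+z-l-u}$.
\item[(3)] If $m>l>u$, then $\Phi(x,\cdot)$ is Lipschitz on $\R$ with constant
$1-\frac{l-u}{m-u}$.
\end{enumerate}
\end{lemma}
\begin{proof}See appendix.\end{proof}

\begin{lemma}\label{lem:value}
The Poisson game has a value $v^\lambda(x)$ and a saddle point in randomised
strategies. The functions $v^\lambda$ and $v$ are continuous and bounded in
absolute value by $C(1+|x|)$. Moreover,
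\begin{equation}\label{eq:mart}
 e^{-rt}v^\lambda(X_t)+\int_0^t\lambda e^{-rs}
 \big[\Phi(X_s,v^\lambda(X_s))-v^\lambda(X_s)\big]\,ds
\end{equation}
is a continuous martingale.
\end{lemma}
\begin{proof}See appendix.\end{proof}

\begin{lemma}\label{lem:scaling}
Suppose that $D$ is $C^1$ near $x^*$. Let $\eps_j\downarrow0$ and $x_j\to x^*$,
with $D(x_j)/\eps_j\to y\in\R$. Then, in law and uniformly on bounded time
intervals,
\[
 \Big(\frac{X^{x_j}_{\eps_j^2s}-x_j}{\eps_j},\
 \frac{D(X^{x_j}_{\eps_j^2s})}{\eps_j}\Big)_{s\ge0}
 \ \longrightarrow\ \big(\Sigma(x^*)B_s,\ y+\beta_s\big)_{s\ge0}.
\]
Here $B$ is a standard Brownian motion, and
$\beta=\nabla D(x^*)^\top\Sigma(x^*)B$ is a real Brownian motion with variance
$2a(x^*)$ per unit time.
\end{lemma}
\begin{proof}See appendix.\end{proof}

\begin{proposition}\label{prop:rate}
For all $x$ and all $\lambda\ge1$,
\[
 |v^\lambda(x)-v(x)|\le C(1+|x|)\big(\lambda^{-1/2}+(\bar\delta/\lambda)^{1/3}\big).
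\]
In particular, there is $C_0>0$ such that
$|v^\lambda(x)-v(x)|\le C_0(1+|x|)\lambda^{-1/3}$.
\end{proposition}

\begin{proof}
For $Z\in\{L,M,U\}$ and $t\ge0$ we have
$\E^x[\sup_{s\le t}|Z_s-Z_0|]\le C(1+|x|)\sqrt t$. For $t\le1$ this is the usual
estimate for a Lipschitz SDE, and for $t>1$ it follows from the bound on
$\E^x[\Gamma]$. The time $T_n$ is independent of $X$, and
$\E[\sqrt{T_n}]\le\sqrt{n/\lambda}$. By the strong Markov property,
\[
 \E^x[O_n(\rho)]\le C\sqrt{n/\lambda}\;
 \E^x\big[e^{-r\rho}(1+|X_\rho|)\1_{\{\rho<\infty\}}\big]
 \le C(1+|x|)\sqrt{n/\lambda}.
\]
Now apply Theorem \ref{thm:upper} with
$n=1+\lfloor(\bar\delta^2\lambda)^{1/3}\rfloor$.
\end{proof}

\section{Auxiliary boundary layer problem}\label{sec:layer}

Suppose that $m>l=u$ at some point. Just above the crossing we have $v-u=D$.
Just below it we expect $v-u\approx pD$ for some $p\in[0,1]$. Thus $v-u$
resembles $g_p(D)$, where
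\[
 g_p(y)=\max\{py,y\}.
\]
The liquidity constraint rounds off the corner of $g_p$, and the following
function describes the result.

\begin{lemma}\label{lem:profile}
For each $p\in[0,1]$ there is a unique $w_p\in C^2(\R)$ such that $w_p-g_p$ is
nonnegative and bounded, and
\begin{equation}\label{eq:ode}
 w_p''(y)=w_p(y)^+\,\big(w_p(y)-y\big),\qquad y\in\R .
\end{equation}
It depends continuously on $p$, locally uniformly in $y$, and has the following
properties:
\begin{enumerate}
\item[(1)] $g_p\le w_p\le g_p+3$;
\item[(2)] if $p<1$, then $w_p(0)>0$;
\item[(3)] if $0<p<1$, then there is a constant $c(p)>0$ such that
$w_p(y)=py+c(p)$ on the half-line $\{w_p\le0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F(y,w)=w^+(w-y)^+$, which is nonnegative and nondecreasing in $w$. We first
record a comparison principle. Suppose that $f_1''\ge F(y,f_1)$ and
$f_2''\le F(y,f_2)$ on a compact interval, and that $f_1\le f_2$ at its
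endpoints. Then $f_1\le f_2$ throughout. Indeed, on a component of
$\{f_1>f_2\}$ the difference would be positive, convex and zero at both ends.

For $k\ge1$, minimise the convex functional
\[
 \int_{-k}^k\Big(\tfrac12w'(y)^2+\int_0^{w(y)}F(y,s)\,ds\Big)dy
\]
over $w\in H^1(-k,k)$ with $w(\pm k)=g_p(\pm k)$. The minimiser $w^{(k)}$ is a
$C^2$ solution of $w''=F(y,w)$. The functions $py$ and $y$ solve the same
equation, so $w^{(k)}\ge g_p$.

Let $\bar g$ be $2$ plus the convolution of $g_p$ with $(1-|y|)^+$. Since $g_p$
is convex and $1$-Lipschitz, $g_p+2\le\bar g\le g_p+3$. On $[-1,1]$ we have
$\bar g\ge1$ and $\bar g-y\ge2$. Hence, for all $y$,
\[
 \bar g''(y)=(1-p)(1-|y|)^+\le F(y,\bar g(y)),
\]
and so $w^{(k)}\le\bar g$. The functions $w^{(k)}$ and their second derivatives
are therefore locally uniformly bounded. A subsequence converges to a solution
of $w''=F(y,w)$ which satisfies (1). As this solution dominates $y$, it solves
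\eqref{eq:ode}.

If $w$ and $\hat w$ are two solutions, then $(w-\hat w)^+$ and $(\hat w-w)^+$
are convex and bounded on $\R$. So $w-\hat w$ is constant, and
$F(y,w(y))=F(y,\hat w(y))$ for all $y$. Since $F(1,\cdot)$ is strictly
increasing on $[1,\infty)$, the constant is zero. Uniqueness and the
compactness provided by (1) give continuity in $p$.

For $p<1$ the function $g_p$ has a convex corner at $0$, where a differentiable
majorant cannot touch it. This proves (2). Finally, $w_p$ is convex, so by (1)
its derivative increases from $p$ at $-\infty$ to $1$ at $+\infty$. If $0<p<1$,
then $w_p$ is strictly increasing and has a single zero $y_p$, which is negative
by (2). By \eqref{eq:ode}, $w_p$ is affine on $(-\infty,y_p]$, and its slope
there must be $p$. Hence (3) holds with $c(p)=-py_p$.
\end{proof}

\begin{remark}
We have $w_1(y)=y$. For $p=0$, the function $f=w_0-y/2$ solves
$f''=f^2-y^2/4$. After a change of sign and scale this is the equation of
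\cite{Hol}, and it also describes the front in \cite{GR}. We do not have a
closed form for $c(p)$.
\end{remark}

\section{Asymptotics in the Poisson rate $\lambda$}\label{sec:asymp}

\subsection{The value near a crossing point}

\begin{definition}\label{def:regular}
A point $x^*$ is a \emph{regular crossing} with slope $p=p(x^*)\in[0,1]$ if
\begin{enumerate}
\item[(1)] $l(x^*)=u(x^*)$, the functions $l,u$ are $C^2$ near $x^*$, and
$a(x^*)>0$;
\item[(2)] $\delta(x^*):=m(x^*)-l(x^*)$ is not zero;
\item[(3)] $\dfrac{u(x)-v(x)}{u(x)-l(x)}\to p$ as $x\to x^*$ within $\{D<0\}$.
\end{enumerate}
\end{definition}

Condition (3) concerns only the ordered game. Given (1), it holds whenever the
restriction of $v$ to $\{D\le0\}$ is $C^1$ near $x^*$, since numerator and
denominator both vanish on the hypersurface $\{D=0\}$.

\begin{theorem}\label{thm:local}
Let $x^*$ be a regular crossing with slope $p$. Put $\delta=\delta(x^*)$ and
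$\eps=(a(x^*)|\delta|/\lambda)^{1/3}$. For every $A>0$, as $\lambda\to\infty$
and uniformly on $\{|x-x^*|\le A\eps\}$,
\[
 v^\lambda(x)=
 \begin{cases}
 u(x)+\eps\,w_p\big(D(x)/\eps\big)+o(\eps),&\delta>0,\\[2pt]
 l(x)-\eps\,w_{1-p}\big(D(x)/\eps\big)+o(\eps),&\delta<0.
 \end{cases}
\]
In particular, $\lambda^{1/3}(v^\lambda(x^*)-v(x^*))$ has a strictly positive
limit if $\delta>0$ and $p<1$, and a strictly negative limit if $\delta<0$ and
$p>0$.
\end{theorem}

\begin{proof}
Exchanging the players replaces $(l,m,u,v^\lambda,v)$ by
$(-u,-m,-l,-v^\lambda,-v)$. This preserves $D$ and $a$, and replaces
$(\delta,p)$ by $(-\delta,1-p)$. We may therefore assume that $\delta>0$. Write
$w=w_p$ and $a^*=a(x^*)$, and set
\[
 f=u+\eps\,w(D/\eps),\qquad \Delta=v^\lambda-f .
\]
Fix $A'>A$ and $s_0>0$, and let $\mathcal B$ be the closed ball of radius
$A'\eps$ about $x^*$. We take $\lambda$ so large that $l$ and $u$ are $C^2$ on a
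neighbourhood of $\mathcal B$, and that $m>l\vee u$ and $m-u\le2\delta$ on
$\mathcal B$.

\emph{Step 1: a first bound.} On $\mathcal B\cap\{D\ge0\}$ we have $v=l$.
Together with Definition \ref{def:regular}(3), this gives
$v=u+g_p(D)+o(\eps)$ on $\mathcal B$. By Lemma \ref{lem:profile}(1) and
Proposition \ref{prop:rate}, there is a constant $C_1$, \emph{independent of
$A'$}, such that
\begin{equation}\label{eq:apriori}
 |\Delta|\le C_1\eps\quad\text{on $\mathcal B$, for all large $\lambda$.}
\end{equation}

\emph{Step 2: the residual.} Write $y=D(x)/\eps$, which stays bounded on
$\mathcal B$. In this step the $O(\cdot)$ terms are uniform on $\mathcal B$ and
may depend on $A'$. As $a$ is Lipschitz near $x^*$, the chain rule gives
\[
 \mathcal Lf(x)=\frac{a(x)}{\eps}w''(y)+O(1)=\frac{a^*}{\eps}w''(y)+O(1).
\]
Next, $f-u=\eps w(y)$ and $f-l=\eps(w(y)-y)\ge0$. We use Lemma
\ref{lem:matrix}(2), equation \eqref{eq:ode} and the identity
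$\lambda\eps^3=a^*\delta$ to get
\[
 \lambda\big[\Phi(x,f)-f\big]
 =-\frac{\lambda\eps^2\,w(y)^+(w(y)-y)}{\delta+O(\eps)}
 =-\frac{a^*}{\eps}w''(y)+O(1).
\]
The leading terms cancel, so
$\mathcal E:=\mathcal Lf+\lambda[\Phi(\cdot,f)-f]$ is $O(1)$ on $\mathcal B$.

\emph{Step 3: linearisation.} Define a Borel function $\psi$ on $\mathcal B$ by
\[
 \lambda\big[\Phi(\cdot,v^\lambda)-v^\lambda\big]
 -\lambda\big[\Phi(\cdot,f)-f\big]=-\psi\Delta ,
\]
with $\psi=\lambda$ where $\Delta=0$. By parts (1) and (3) of Lemma
\ref{lem:matrix},
\[
 \lambda\ \ge\ \psi\ \ge\ \frac{\lambda D^+}{2\delta}=\frac{a^*D^+}{2\eps^3}.
\]
Start $X$ at a point $x$ with $|x-x^*|\le A\eps$. Let $\rho$ be the minimum of
$s_0\eps^2$ and the hitting time of $\partial\mathcal B$. By \eqref{eq:mart}
and It\^o's formula for $f$, the process
\[
 e^{-rt}\Delta(X_t)+\int_0^te^{-rs}(\mathcal E-\psi\Delta)(X_s)\,ds,
\]
stopped at $\rho$, is a bounded continuous martingale. Integration by parts
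gives
\[
 \Delta(x)=\E^x\Big[e^{-\int_0^\rho(r+\psi(X_s))ds}\Delta(X_\rho)
 +\int_0^\rho e^{-\int_0^t(r+\psi(X_s))ds}\mathcal E(X_t)\,dt\Big].
\]
From \eqref{eq:apriori} and Step 2 we deduce that
\begin{equation}\label{eq:FK}
 \frac{|\Delta(x)|}{\eps}\le C_1\Prob^x(\rho<s_0\eps^2)
 +C_1\E^x\Big[\exp\Big(-\frac{a^*}{2}\int_0^{s_0}
 \frac{D(X_{\eps^2s})^+}{\eps}\,ds\Big)\Big]+O(\eps).
\end{equation}

\emph{Step 4: passage to the limit.} Take any $\lambda_j\to\infty$ and any
points $x_j$ with $|x_j-x^*|\le A\eps_j$. After passing to a subsequence,
$D(x_j)/\eps_j$ converges to some $y\in\R$. By \eqref{eq:FK} and Lemma
\ref{lem:scaling},
\[
 \limsup_j\frac{|\Delta(x_j)|}{\eps_j}
 \le C_1\Prob\Big(\sup_{s\le s_0}|\Sigma(x^*)B_s|\ge A'-A\Big)
 +C_1\E\Big[e^{-\frac{a^*}2\int_0^{s_0}(y+\beta_s)^+ds}\Big].
\]
Let $A'\to\infty$, and then let $s_0\to\infty$. Since $a^*>0$, the Brownian
motion $\beta$ is recurrent, and $\int_0^\infty(y+\beta_s)^+ds=\infty$ almost
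surely. Both terms therefore vanish, which proves the expansion. The last
statement follows from Lemma \ref{lem:profile}(2), because
$v(x^*)=l(x^*)=u(x^*)$.
\end{proof}

\subsection{The value away from the crossing set}

At a regular crossing with slope $p\in(0,1)$, define
\[
 \kappa=
 \begin{cases}
 (a\delta)^{1/3}\,c(p),&\delta>0,\\
 -(a|\delta|)^{1/3}\,c(1-p),&\delta<0,
 \end{cases}
\]
where $a$, $\delta$ and $p$ are evaluated at that point. Recall that
$\gamma=\inf\{t\ge0:D(X_t)\ge0\}$. The next result says that, to first order,
the constraint acts as an extra payment of $\kappa\lambda^{-1/3}$ at time
$\gamma$.

\begin{theorem}\label{thm:global}
Let $D(x)<0$. Suppose that, $\Prob^x$-almost surely,
\begin{enumerate}
\item[(i)] $l(X_t)<v(X_t)<u(X_t)$ for all $t<\gamma$;
\item[(ii)] if $\gamma<\infty$, then $X_\gamma$ is a regular crossing with slope
in $(0,1)$.
\end{enumerate}
Then
\[
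 \lim_{\lambda\to\infty}\lambda^{1/3}\big(v^\lambda(x)-v(x)\big)
 =\E^x\big[e^{-r\gamma}\kappa(X_\gamma)\1_{\{\gamma<\infty\}}\big].
\]
\end{theorem}

\begin{proof}
Let $\lambda\to\infty$ along an arbitrary increasing sequence, and write
$\eta=\lambda^{-1/3}$. With $C_0$ as in Proposition \ref{prop:rate}, set
\[
 \zeta=\zeta_\lambda=\inf\big\{t\ge0:\ \min\{v-l,\,u-v\}(X_t)
 \le C_0\eta(1+|X_t|)\big\}.
\]
By (i) and continuity, $\zeta\uparrow\gamma$, and $\zeta>0$ for large $\lambda$.
On $\{\gamma<\infty\}$ we have $\zeta<\gamma$, since $v=l=u$ at $X_\gamma$.

\emph{Step 1: reduction to time $\zeta$.} If $\lambda'\ge\lambda$ and
$t<\zeta_\lambda$, then $l\le v^{\lambda'}\le u$ at $X_t$. By Lemma
\ref{lem:matrix}(1), the integrand in \eqref{eq:mart} for the rate $\lambda'$
vanishes before $\zeta_\lambda$. Optional stopping and dominated convergence
give
\[
 v^{\lambda'}(x)=\E^x\big[e^{-r\zeta}v^{\lambda'}(X_\zeta)\1_{\{\zeta<\infty\}}\big].
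\]
Letting $\lambda'\to\infty$ gives the same identity for $v$. Hence
\[
 \frac{v^\lambda(x)-v(x)}{\eta}=\E^x[\Xi_\lambda],\qquad
 \Xi_\lambda:=e^{-r\zeta}\,\frac{(v^\lambda-v)(X_\zeta)}{\eta}\,
 \1_{\{\zeta<\infty\}} .
\]
We have $|\Xi_\lambda|\le C_0e^{-(r-r')\zeta}\Gamma$. So the variables
$\Xi_\lambda$ are dominated, and they tend to zero on $\{\gamma=\infty\}$. It
remains to show that $\Xi_\lambda\to e^{-r\gamma}\kappa(X_\gamma)$ in
probability on $\{\gamma<\infty\}$.

\emph{Step 2: $X_\zeta$ lies within $O(\eta)$ of $X_\gamma$.} On
$\{\gamma<\infty\}$ we have $X_\zeta\to X_\gamma$, and for large $\lambda$ the
inequality defining $\zeta$ is an equality at time $\zeta$. With
$p=p(X_\gamma)$, condition (ii) gives
\begin{equation}\label{eq:Dlimit}
 \frac{D(X_\zeta)}{\eta}\longrightarrow
 y:=-\frac{C_0(1+|X_\gamma|)}{\min\{p,1-p\}}\in(-\infty,0).
\end{equation}
Let $q_{A,\lambda}(z)=\Prob^z(\gamma=\infty\text{ or }|X_\gamma-z|>A\eta)$. Fix
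a path with $\gamma<\infty$, and apply Lemma \ref{lem:scaling} with
$x^*=X_\gamma$ to the starting points $X_\zeta$. For every $s_0$,
\[
 \limsup_\lambda q_{A,\lambda}(X_\zeta)\le
 \Prob\Big(\sup_{s\le s_0}|\Sigma(x^*)B_s|\ge A\Big)
 +\Prob\Big(\sup_{s\le s_0}(y+\beta_s)\le0\Big),
\]
where $x^*$ and $y$ are held fixed on the right. Letting $A\to\infty$ and then
$s_0\to\infty$ shows that the left side tends to zero as $A\to\infty$. For
$t<\infty$, the strong Markov property at $\zeta$ gives
\[
 \Prob^x\big(\gamma\le t,\ |X_\gamma-X_\zeta|>A\eta\big)
 \le\E^x\big[\1_{\{\zeta\le t\}}\,q_{A,\lambda}(X_\zeta)\big].
\]
Since $\1_{\{\zeta\le t\}}\to\1_{\{\gamma\le t\}}$ and $t$ is arbitrary, the
reverse Fatou lemma and bounded convergence yield
\begin{equation}\label{eq:tight}
 \lim_{A\to\infty}\ \limsup_\lambda\
 \Prob^x\big(\gamma<\infty,\ |X_\gamma-X_\zeta|>A\eta\big)=0 .
\end{equation}

\emph{Step 3: identification of the limit.} We work on
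$\{\gamma<\infty,\ \delta(X_\gamma)>0\}$; the other sign follows by exchanging
the players. Put $\eps=(a\delta)^{1/3}\eta$ and $y'=y/(a\delta)^{1/3}$, with $a$
and $\delta$ evaluated at $X_\gamma$. Apply Theorem \ref{thm:local} at the point
$X_\gamma$, path by path. Together with \eqref{eq:Dlimit}, \eqref{eq:tight} and
Definition \ref{def:regular}(3), it gives
\[
 \frac{(v^\lambda-u)(X_\zeta)}{\eps}\to w_p(y'),\qquad
 \frac{(v-u)(X_\zeta)}{\eps}\to py'
\]
in probability. By the choice of $\zeta$, we have
$v^\lambda(X_\zeta)\le u(X_\zeta)$ for large $\lambda$, and so $w_p(y')\le0$.
Lemma \ref{lem:profile}(3) then gives $w_p(y')-py'=c(p)$. Thus
$\Xi_\lambda\to e^{-r\gamma}(a\delta)^{1/3}c(p)$ in probability, as required.
\end{proof}

\section{Pricing the callable convertible bond}\label{sec:bond}

We now turn to the model of \cite{HLW}. The stock price satisfies
$dX_t=\mu X_t\,dt+\nu X_t\,dW_t$, with $\nu>0$ and $X_0=x>0$. The bond pays
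coupons at rate $rP$, where $P>0$. Conversion delivers one share, and a call
pays the surrender price $K$. In a tie, a proportion $\theta\in[0,1]$ of the
bond is converted and the remainder is called. (The proportion is denoted by
$m$ in \cite{HLW}.) Our only change is that in a tie the firm also pays the
bondholder a fixed amount $\delta\in\R$. Thus $M_\infty=P$ and
\begin{align*}
 L_t&=P+e^{-rt}(X_t-P),\qquad U_t=P+e^{-rt}(K-P),\\
 M_t&=P+e^{-rt}\big(\theta X_t+(1-\theta)K+\delta-P\big).
\end{align*}
We may take $\bar\delta=|\delta|$, and the case $\delta=0$ is the bond of
\cite{HLW}. From now on all values include the additive constant $P$.

Let $\alpha$ be the positive root of $\frac12\nu^2z(z-1)+\mu z-r=0$. We assume
that $\mu\le r$, so that $\alpha\ge1$, and that
\begin{equation}\label{eq:moderate}
 p:=\frac{\alpha(K-P)}{K}\in(0,1).
\end{equation}
For $\mu<r$ this is the moderate range $P<K<P\alpha/(\alpha-1)$ of
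\cite[Proposition 7.3]{HLW}. For $\mu=r$ it says that $K>P$. The formula in the
next lemma is the one given in \cite{HLW} for $\delta=0$.

\begin{lemma}\label{lem:bond}
Suppose that $\mu\le r$ and that \eqref{eq:moderate} holds. For $0<x\le K$, and
for all $\theta$ and $\delta$, the ordered game has value
\[
 v(x)=P+(K-P)(x/K)^\alpha .
\]
Moreover, $x<v(x)<K$ on $(0,K)$, and $v'(K-)=p$.
\end{lemma}

\begin{proof}
Call the right side $\varphi(x)$. This function is strictly increasing and
convex, with $\varphi(K)=K$ and $\varphi'(K)=p<1$. Hence $x<\varphi(x)<K$ on
$(0,K)$. Here $\gamma$ is the hitting time of $K$. The process
$P+e^{-rt}(\varphi(X_t)-P)$, stopped at $\gamma$, is a bounded martingale. It
lies between $L$ and $U$ before $\gamma$, and it equals both at $\gamma$. By
optional stopping, $(\gamma,\gamma)$ is a saddle point of the ordered game with
value $\varphi(x)$.
\end{proof}

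\begin{theorem}\label{thm:bond}
Suppose that $\mu<r$ and $P<K<P\alpha/(\alpha-1)$, and let $p$ be given by
\eqref{eq:moderate}. Let $\theta\in[0,1]$ and $0<x<K$, and let $v^\lambda(x)$ be
the value of the bond with Poisson signals, in randomised strategies.

If $\delta=0$, then $v^\lambda(x)-v(x)=O(\lambda^{-1/2})$. If $\delta\ne0$, then
\[
 \lim_{\lambda\to\infty}\lambda^{1/3}\big(v^\lambda(x)-v(x)\big)
 =\Big(\frac xK\Big)^{\alpha}\Big(\frac{\nu^2K^2|\delta|}{2}\Big)^{1/3}\times
 \begin{cases}c(p),&\delta>0,\\-c(1-p),&\delta<0.\end{cases}
\]
This limit is not zero, and it does not depend on $\theta$.
\end{theorem}

\begin{proof}
Subtract $P$ from all payoffs. Choose $r'$ with $\max\{\mu,0\}<r'<r$. The
variable $\sup_te^{-r't}X_t/x$ has a Pareto law of index
$1+2(r'-\mu)/\nu^2>1$, so Standing Assumption \ref{ass:markov} holds. The case
$\delta=0$ now follows from Proposition \ref{prop:rate}.

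Let $\delta\ne0$. By Lemma \ref{lem:bond}, condition (i) of Theorem
\ref{thm:global} holds, and $K$ is a regular crossing with slope $p$. At this
point $a=\nu^2K^2/2$ and $m-l=\delta$. The result follows from Theorem
\ref{thm:global}, since
$\E^x[e^{-r\gamma}\1_{\{\gamma<\infty\}}]=(x/K)^\alpha$.
\end{proof}

The convergence proved in \cite{HLW} for this range of parameters therefore
extends to every $\delta$, but its speed is not stable. An arbitrarily small
payment in a tie has no effect on the limiting price. For large $\lambda$ it
nevertheless affects $v^\lambda(x)$ more than a transfer of all priority from
one party to the other.

\section{Sensitivity of the callable convertible bond to the signal process}
\label{sec:clock}

One might hope for a better rate if the signals were evenly spaced, or if they
came in bursts within which a player could hide at little cost. The next result
rules this out. The time window $[0,2]$ is chosen for convenience, and no bound
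is placed on the number of later signals.

\begin{theorem}\label{thm:clock}
Suppose that $\mu=r$, $K>P$, $\theta=1$, $\delta>0$ and $0<x<K$. Let the
filtration be generated by $W$ and the signals. There are constants $c,C>0$,
depending only on $x,P,K,r,\nu,\delta$, such that the following hold for every
integer $n\ge1$.
\begin{enumerate}
\item[(1)] If the signal process is independent of $W$ and
$\E[\#\{k:T_k\le2\}]\le n$, then
\[
 \ul v\ge v(x)+c\,n^{-1/3}.
\]
\item[(2)] If $T_k=2k/n$ for all $k$, then $\ol v\le v(x)+C\,n^{-1/3}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (2), apply Theorem \ref{thm:upper} with $j=\lceil n^{1/3}\rceil$ signals.
For finite $\rho\le\gamma$ we have $X_\rho\le K$ and
$\rho^{(j)}-\rho\le2j/n\le2$. Hence $\omega_j\le C\sqrt{j/n}$, and the bound
follows.

For (1) we construct a strategy for the bondholder. Here $\alpha=1$ and
$(1-p)K=P$. Let $\{\mathcal F_t\}$ be the filtration of $W$, and set
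\[
 Z_t=P+e^{-rt}\big[pX_t+(1-p)(X_t-K)^+\big].
\]
Since $e^{-rt}X_t$ is a martingale, $Z$ is a submartingale. We have $Z_0=v(x)$
and
\begin{equation}\label{eq:Z}
 Z_t=L_t\ \text{ if }X_t\ge K,\qquad
 U_t-Z_t=e^{-rt}p(K-X_t)\ \text{ if }X_t\le K .
\end{equation}
Write $\mathcal C(z,s)=e^{-rs}\E[(X^z_s-K)^+]$ and
$\mathcal P(z,s)=e^{-rs}\E[(K-X^z_s)^+]$ for the prices of the European call and
put.

\emph{Step 1: smoothing the corner.} Choose $A>0$ such that
$\mathcal C(K,h)\le pA\sqrt h$ for all $h\le1$. Let $h\in(0,h_0]$, where
$h_0\le1$ is so small that $K_h:=K-A\sqrt h\ge(x+K)/2$. Let $H$ be the hitting
time of $K_h$. Define a stopping time $S\le2$ by $S=H+h$ on $\{H\le1\}$ and
$S=1$ otherwise, and put
\[
 Y_t=\E[Z_{S\vee t}\mid\mathcal F_t].
\]
Then $Y$ is a submartingale, and
\begin{equation}\label{eq:Y}
 Y_t=\begin{cases}
 Z_t+(1-p)\,\mathcal C(K_h,h)\,\E[e^{-rH}\1_{\{H\le1\}}\mid\mathcal F_t],
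   &t<H\wedge1,\\
 P+e^{-rt}\big[pX_t+(1-p)\,\mathcal C(X_t,S-t)\big],&H\le t<S,\\
 Z_t,&t\ge S.
 \end{cases}
\end{equation}
For $t<H\wedge1$, the choice of $A$ and \eqref{eq:Z} give
$Y_t\le Z_t+e^{-rt}pA\sqrt h\le U_t$. As $h\downarrow0$,
\[
 \mathcal C(K_h,h)/\sqrt h\to\E[(\nu K\mathcal N-A)^+]>0,
\]
where $\mathcal N$ is standard normal. Also
$\Prob(H\le1)\ge\Prob(\gamma\le1)>0$. After reducing $h_0$, there is therefore a
constant $c_1>0$ such that
\begin{equation}\label{eq:gain}
 Y_0\ge v(x)+c_1\sqrt h .
\end{equation}

\emph{Step 2: the strategy.} At a signal time $t<S$, the bondholder converts
with probability
\[
 \pi_t=\frac{(Y_t-U_t)^+}{(Y_t-U_t)^++\delta e^{-rt}} .
\]
At a signal time $t\ge S$, the bondholder converts if and only if $X_t\ge K$.
This rule does not use future signals.

Suppose that continuing after a signal at time $t$ is valued at $Y_t$. We claim
that, whatever the firm does, the expected outcome at that signal is at least
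$Y_t-\ell_t$, where
\[
 \ell_t=\pi_t(Y_t-L_t)\1_{\{H\le t<S\}} .
\]
For $t\ge S$ this follows from \eqref{eq:Z} and $M\ge L$. For $t<S$ with
$Y_t\le U_t$ it is clear, since $\pi_t=0$. In the remaining case $H\le t<S$ and
$Y_t>U_t$. As $M_t=L_t+\delta e^{-rt}$, the choice of $\pi_t$ makes the firm
indifferent:
\[
 \pi_tM_t+(1-\pi_t)U_t=\pi_tL_t+(1-\pi_t)Y_t=Y_t-\ell_t .
\]
This proves the claim.

\emph{Step 3: the loss at one signal.} Let $H\le t<S$ and $s=S-t\le h$, and
evaluate $\mathcal C$ and $\mathcal P$ at $(X_t,s)$. By \eqref{eq:Y} and
put--call parity,
\[
 e^{rt}(Y_t-U_t)=p(X_t-K)+(1-p)\mathcal C\le\mathcal C,\qquad
 e^{rt}(Y_t-L_t)=P(1-e^{-rs})+(1-p)\mathcal P .
\]
Hence $\pi_t\le\min\{1,\mathcal C/\delta\}$ and
$0\le\ell_t\le rPh+\mathcal C\mathcal P/\delta$. Every square integrable
variable $\xi$ satisfies
\[
 4\,\E[\xi^+]\,\E[\xi^-]=(\E|\xi|)^2-(\E\xi)^2\le\operatorname{Var}\xi .
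\]
It follows that $4\mathcal C\mathcal P\le X_t^2(e^{\nu^2s}-1)$, and so
$\ell_t\le Ch(1+X_t^2)$.

The time $H$ is the first passage time of a Brownian motion with drift to the
level $\log(K_h/x)$, and this level stays in a compact subset of $(0,\infty)$.
The density of $H$ on $(0,1]$ is therefore bounded uniformly in $h$. By the
strong Markov property at $H$, for each deterministic $t$,
\begin{equation}\label{eq:loss}
 \E[\ell_t]\le Ch\,\Prob\big(t-h<H\le t\wedge1\big)\le C_2h^2\1_{\{t\le2\}} .
\end{equation}

\emph{Step 4: summing the losses.} Fix a pure strategy of the firm and condition
on the signal process. By independence we may treat the $T_k$ as deterministic.
Let $N=\#\{k:T_k\le2\}$. Put $G_0=Y_0$. For $k\ge1$, let $G_k$ be the payoff $R$
if the game has ended by time $T_k$, and let $G_k=Y_{T_k}$ otherwise. By Step 2
and the submartingale property of $Y$,
\[
 \E[G_k]\ge\E[G_{k-1}]-\E[\ell_{T_k}].
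\]
Thus \eqref{eq:loss} gives $\E[G_k]\ge Y_0-C_2h^2N$ for every $k$.

Suppose that $T_k>2$ and that the game has not ended by $T_k$. Then
$X_{T_k}<K$, so $G_k\le P+Ke^{-rT_k}$. On the other hand, the coupons already
paid ensure that $R\ge P(1-e^{-rT_k})$. In all cases, therefore,
$R\ge G_k-(K+P)e^{-rT_k}$ once $T_k>2$. Let $k\to\infty$, average over the
signal process, and use \eqref{eq:gain}. We obtain
\[
 \ul v\ \ge\ v(x)+c_1\sqrt h-C_2h^2n .
\]
Finally, take $h=h_1n^{-2/3}$, where $h_1\in(0,h_0]$ satisfies
$C_2h_1^{3/2}\le c_1/2$. This proves (1) with $c=c_1\sqrt{h_1}/2$.
\end{proof}

For $\delta=0$, Theorem \ref{thm:upper} with a single signal shows that the grid
in part (2) has error $O(n^{-1/2})$. The slower rate is thus due entirely to the
payoff for a tie.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
The value of a matrix game is nondecreasing and $1$-Lipschitz in each entry.
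Either player can stop, so $l\wedge m\le\Phi\le u\vee m$. If $l\le z\le u$, then
the entry $z$ is a saddle point of the matrix. This proves (1).

Let $m>l\vee u$. If $z\le l$, then the entry $l$ is a saddle point and $\Phi=l$.
If $z>l\vee u$, put $Q=m+z-l-u$. Let the \textsc{sup} player stop with
probability $(z-u)/Q$, and the \textsc{inf} player with probability $(z-l)/Q$.
Each of these choices makes the opponent indifferent, with payoff
\[
 \frac{mz-lu}{Q}=z-\frac{(z-l)(z-u)}{Q}.
\]
Together with (1), this proves (2).

If $m>l>u$, then $\Phi(x,\cdot)$ is constant on $(-\infty,l]$. On $(l,\infty)$ we
have $Q\ge m-u$, and the derivative is
$(m-l)(m-u)/Q^2\le(m-l)/(m-u)$. This proves (3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:value}]
For a Borel function $g$, let
$\mathcal Tg(x)=\E^x[e^{-rT_1}\Phi(X_{T_1},g(X_{T_1}))]$. By Lemma
\ref{lem:matrix}(1), $|\mathcal Tg(x)|\le C(1+|x|)$, with $C$ independent of $g$
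and $\lambda$. By the Lipschitz property of $\Phi$ and the strong Markov
property,
\[
 |\mathcal T^{k+1}g-\mathcal T^{k+1}\hat g|(x)
 \le C\,\E^x\big[e^{-rT_k}(1+|X_{T_k}|)\big]
 \le C\,\E^x\big[e^{-(r-r')T_k}\Gamma\big]\longrightarrow0,
\]
uniformly in $g$ and $\hat g$. Hence $\mathcal T^k0$ converges pointwise to a
function $V$, and $V=\mathcal TV$ by dominated convergence.

At each $T_k$, let the \textsc{sup} player use an optimal mixed action in the
matrix game at $(X_{T_k},V(X_{T_k}))$, chosen in a Borel way. Fix a pure
strategy of the opponent. Put $G_0=V(x)$. Let $G_k=R$ if the game has ended by
$T_k$, and let $G_k=e^{-rT_k}V(X_{T_k})$ otherwise. Since $V=\mathcal TV$, we
have $\E[G_k]\ge\E[G_{k-1}]$. Also $|G_k|\le C\Gamma$ and $G_k\to R$, so
$\E[R]\ge V(x)$. The symmetric strategy of the \textsc{inf} player guarantees
$\E[R]\le V(x)$. The two strategies thus form a saddle point, and $v^\lambda=V$.

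The sets of strategies do not depend on $x$. Consequently both
$|v^\lambda(x)-v^\lambda(z)|$ and $|v(x)-v(z)|$ are at most
\[
 C\,\E\Big[\sup_{s\ge0}e^{-rs}|X^x_s-X^z_s|\Big]
 \le C_t|x-z|+Ce^{-(r-r')t}(1+|x|+|z|)
\]
for every $t$. This gives continuity.

Finally, put $\phi=\Phi(\cdot,V)$. The equation $V=\mathcal TV$ reads
$V(x)=\E^x[\int_0^\infty\lambda e^{-(r+\lambda)s}\phi(X_s)\,ds]$. By the Markov
property,
\[
 e^{-(r+\lambda)t}V(X_t)+\int_0^t\lambda e^{-(r+\lambda)s}\phi(X_s)\,ds
\]
is a continuous martingale. Integrating $e^{\lambda t}$ against it shows that
\eqref{eq:mart} is a continuous local martingale. It is dominated by a multiple
of $\Gamma$, and is therefore a martingale.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:scaling}]
The process $\xi^j_s=(X^{x_j}_{\eps_j^2s}-x_j)/\eps_j$ starts at zero and solves
\[
 d\xi^j_s=\eps_j\,b(x_j+\eps_j\xi^j_s)\,ds+\Sigma(x_j+\eps_j\xi^j_s)\,dB^j_s,
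 \qquad B^j_s=W_{\eps_j^2s}/\eps_j .
\]
Since $b$ and $\Sigma$ are Lipschitz, the inequalities of Doob and Gronwall give
$\E[\sup_{s\le s_0}|\xi^j_s-\Sigma(x^*)B^j_s|^2]\to0$ for each $s_0$. As $D$ is
$C^1$ near $x^*$, we also have
$D(x_j+\eps_j\xi)/\eps_j\to y+\nabla D(x^*)\cdot\xi$, locally uniformly in
$\xi$. The result follows.
\end{proof}

\end{document}
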